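# ON THE FOUNDATIONS OF NETWORK FLOWS: INTEGER PROGRAMS WHOSE TEST VECTORS ARE PATHS

Claude

*Autonomous unpublished manuscript*

Which integer programs behave like network flows? Suppose that a program exchanges one conserved commodity with a set of terminals. If the program is a network, each vector of its universal integral test set moves either nothing or one unit from one terminal to another. We prove a converse. Every lattice with this property is a network of such lattices, each meeting at most three nodes. There is no assumption on the number of terminals, on the size of the entries, or on subdeterminants, and congruences are allowed.

It follows that if the value function of such a program is M-convex for all bounds and costs, then it is always the value function of an ordinary minimum cost flow problem. We also obtain a dichotomy for programs whose terminals are linked by matching constraints. When the test vectors are paths and the decomposition is supplied, the linked program reduces in polynomial time to unlinked ones. For every other conservative lattice, linking its copies is NP-complete.

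## 0. Introduction

Graver [8] extended the flow algorithm to arbitrary integer programs by replacing its paths and cycles with indecomposable vectors. In a network, an indecomposable vector carries at most one unit, between one pair of terminals. Much of the theory of flows uses only this fact. It is therefore natural to ask how many other integer programs share it.

The property refers only to the terminals. It says nothing about vertices in the interior of the program, and it does not imply unimodularity. We will show that interior vertices nevertheless exist.

The terms below are defined in Section 1. Briefly, a *cell* is a lattice $L$ with a homomorphism $\partial$ that records integral flows at the terminals, and these flows are required to sum to zero. The cell is *path-like* if its indecomposable vectors have the property above.

**Theorem A.** *For a cell $(L,\partial)$ the following are equivalent.*

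1. *The cell is path-like.*
2. *For all finite bounds and all separable convex costs, its value function is M-convex.*
3. *It is realized by a network of path-like cells with at most three nodes each.*
4. *For all finite bounds and all separable convex costs, its value function is, up to a constant, that of an ordinary minimum cost flow problem.*

The main implication is (1) ⇒ (3). We call a network as in (3) a *decomposition*. Like the test set, it does not depend on the bounds or the costs.

A *linked program* places further equations on the terminal flows. Each terminal flow occurs in at most one equation, with coefficient $\pm1$. There may also be new variables, whose columns have 1-norm at most two.

**Theorem B.**

1. *Given a path-like cell and a decomposition of it, every linked program on the cell with finite bounds and linear costs can be solved in polynomial time, using an oracle for unlinked programs on the cell.*
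2. *If a cell is not path-like, then feasibility of linked programs on direct sums of its copies is NP-complete.*

Part (1) does not follow from M-convexity alone. For a general M-convex function the corresponding problem contains matroid parity, which requires exponentially many oracle calls [10]. We do not prove that a decomposition can be found in polynomial time.

The closest earlier result is Seymour's theorem on three elements of a binary matroid that lie in no common circuit [15]. We discuss it and other related work in Section 7. Section 2 develops the tools, Sections 3 and 4 construct the decomposition, and Sections 5 and 6 complete the proofs of Theorems A and B.

One small example will accompany us. A *roundabout* is a directed cycle through $k\ge3$ terminals. Its arcs may carry half units, but whole units must enter and leave at the terminals. If $x_i$ is twice the flow on arc $i$, then

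$$L=\{x\in\mathbf Z^k: x_1\equiv\dots\equiv x_k \pmod 2\},\qquad \partial_i x=\tfrac12(x_i-x_{i-1}).$$

The indecomposable vectors are $\pm2$ times the unit vectors, together with all vectors whose entries are $\pm1$. The roundabout is path-like exactly when $k=3$.

## 1. Notation and definitions

The following notation is used throughout.

- $L$: a *lattice*, that is, a subgroup of $\mathbf Z^E$ with $E$ finite. Examples are the integral kernel of a matrix and the lattice $V'_{\mathbf Z}$ of [8].
- $x\sqsubseteq y$: $x_jy_j\ge0$ and $|x_j|\le|y_j|$ for all $j$. For $x,y\in L$ we then call $x$ a *piece* of $y$.
- $\|x\|$: the 1-norm.

A nonzero vector of $L$ is *indecomposable* if its only pieces are $0$ and itself. It is *minimal* if, in addition, its support is minimal among the supports of nonzero vectors. Every vector of $L$ supported within the support of a minimal vector is an integer multiple of it.

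We use two facts from [8, Theorems 4.5 and 3.12]. Every vector of $L$ is a sum of indecomposable pieces. Every vector in the rational span of $L$ is a positive combination of minimal vectors which agree with it in sign on their supports.

A lattice is *connected* if it is not the direct sum of lattices on two complementary nonempty sets of coordinates. Every lattice is the direct sum of its connected *components*.

**1.1. Definition.** A *cell* is a lattice $L$ with a homomorphism $\partial:L\to\mathbf Z^U$ such that the entries of every $\partial x$ sum to zero. We call $\partial x$ the *boundary* of $x$, and we identify each $u\in U$ with its unit vector. The *nodes* of the cell are those $u$ for which $\partial_u\ne0$. A cell without nodes is *closed*.

**1.2. Definition.** A *$p$–$q$ path* is an indecomposable vector with boundary $p-q$. A cell is *path-like* if every indecomposable vector is a path or has boundary zero.

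To avoid confusion, paths in graphs will be called *chains*.

**1.3. Definition.** A *network* consists of cells $(L_i,\partial^i)$ on disjoint nonempty sets of coordinates, with boundaries in a common $\mathbf Z^U$, and a set $T\subseteq U$ of *terminals*. It *realizes* the cell

$$L=\Big\{x\in\bigoplus L_i:\ \sum_i\partial^ix_i \text{ vanishes outside } T\Big\},\qquad \partial x=\sum_i\partial^ix_i .$$

A *decomposition* of a cell is a network that realizes it and whose cells are path-like and have at most three nodes each.

We may always split a cell of a network into its components, or replace it by a network that realizes it. We may also *merge* several cells. This means replacing them by the cell they realize, where the terminals are those of their nodes that lie in $T$ or in some other cell.

**1.4. Definition.** For finite integral bounds $l,u$ and a separable convex cost $f$, the *value function* of a cell is

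$$F(y)=\min\{f(x): x\in L,\ l\le x\le u,\ \partial x=y\},$$

with $\min\emptyset=\infty$. A function $F$ is *M-convex* [13] if, whenever $F(y)$ and $F(y')$ are finite and $y_p>y'_p$, there is an $r$ with $y_r<y'_r$ and

$$F(y-p+r)+F(y'+p-r)\le F(y)+F(y').$$

Programs over a coset of $L$ are brought to this form by a translation.

## 2. Path-like cells

**2.1. Proposition.** *Each of the following produces a path-like cell from path-like cells:*

1. *restricting to the vectors supported in a given set of coordinates;*
2. *projecting onto a set of coordinates, provided $\partial$ vanishes on the kernel of the projection;*
3. *identifying nodes;*
4. *forming the cell realized by a network.*

*Proof.* Parts (1) and (3) are immediate. For (2), write a preimage of an indecomposable vector as a sum of indecomposable pieces. One of them projects onto the given vector, and it has the same boundary.

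For (4), let $g$ be indecomposable, and write its part in each cell as a sum of indecomposable pieces. A piece with boundary zero must be all of $g$. Otherwise regard each $p$–$q$ path as an arc from $p$ to $q$. These arcs are balanced at every nonterminal. They therefore contain a directed cycle or a directed chain between terminals. Its sum is a piece of $g$, and hence equals $g$. ∎

In particular, we may *seal* a node $z$, that is, pass to $\ker\partial_z$.

**2.2. Proposition.** *Let $x,y$ lie in a path-like cell, with $\partial_px>\partial_py$. Then $x-y$ has a piece $w$ with boundary $p-r$, where $\partial_rx<\partial_ry$. For every separable convex $f$,*

$$f(x-w)+f(y+w)\le f(x)+f(y).$$

*Proof.* Decompose $x-y$ into arcs as above, and follow arcs from $p$ to a node at which the boundary is negative. The inequality holds in each coordinate by convexity. ∎

The next two results are the basic facts about connectivity.

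**2.3. Lemma.** *Let $L$ be connected, and let $L_0,L_1$ be proper subgroups. Then some indecomposable vector lies in neither. Equivalently, the indecomposable vectors outside any proper subgroup generate $L$.*

*Proof.* Let $L_1$ be generated by the indecomposable vectors outside $L_0$, and suppose $L_1\neq L$. We claim that indecomposable vectors $g\notin L_0$ and $h\notin L_1$ always have disjoint supports.

If not, choose an intersecting pair with $\|g\|+\|h\|$ least, and choose signs so that there is cancellation in $g+h$. Since $g\in L_1$ and $h\in L_0$, the sum lies in neither subgroup. A decomposition of the sum into indecomposable pieces therefore has terms $g'\notin L_0$ and $h'\notin L_1$. These are different terms, so

$$\|g'\|+\|h'\|<\|g\|+\|h\|.$$

The support of $g'$ meets that of $h$, since otherwise $g'\sqsubseteq g$ and so $g'=g$. Likewise $h'$ meets $g$. One of the pairs $(g',h)$ and $(g,h')$ contradicts our choice, and the claim follows.

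Let $E_1$ be the union of the supports of the generators of $L_1$. Every indecomposable vector is supported in $E_1$ or in its complement, and both kinds occur. Thus $L$ is not connected. ∎

It follows that any two nodes of a connected path-like cell are joined by a path. Multiples of that path might decompose in new ways, so we need something stronger.

**2.4. Lemma.** *Any two nodes $p,q$ of a connected path-like cell are joined by a path which is a minimal vector.*

*Proof.* Let $g$ be a $p$–$q$ path, and restrict the cell to the support of $g$. Suppose that no minimal vector has both $\partial_p\ne0$ and $\partial_q\neq0$.

Let $h$ be the vector in the rational span of $L$ with $\langle h,x\rangle=\partial_px$ for all $x\in L$. It is a positive combination of minimal vectors $m$ that agree with it in sign. Each of these has $\partial_pm=\langle h,m\rangle>0$, hence $\partial_pm=1$ and $\partial_qm=0$. After multiplying $h$ by a positive integer $N$, we may assume

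$$h\in L,\qquad g_j\mid h_j\ \text{ for all } j,\qquad \langle h,x\rangle=N\partial_px,\qquad \partial_ph=k>0,\qquad \partial_qh=0.$$

Let $f_j$ be the piecewise linear interpolation of $t(t-g_j)$ at the multiples of $g_j$, and put $f(x)=\sum_jf_j(x_j)$. Then $f$ is separable, convex and nonnegative, and its only zeros in $L$ are $0$ and $g$. Since $f_j(t)-t(t-g_j)$ has period $|g_j|$,

$$f(x+h)-f(x)=2N\partial_px+\text{const}.$$

Define

$$F(a,b)=\min\{f(x):x\in L,\ \partial_px=a,\ \partial_qx=-b\},\qquad D(a)=F(a,1)-F(a,0).$$

The vectors $g$ and $m$ show that $F$ is finite. Translation by $h$ gives $D(k)=D(0)$. Proposition 2.2, applied to minimizers for $(a+1,0)$ and $(a,1)$, gives $D(a+1)\le D(a)$. But $D(0)=F(0,1)>0$ and $D(1)=-F(1,0)<0$. This is a contradiction. ∎

Consider connected path-like cells with at most three nodes each, and call two nodes *adjacent* if they lie in a common cell. Given disjoint chains ending in $T$, we always shorten them so that each stops at its first terminal and uses no cell twice. Different steps then use different cells. For each step choose a minimal vector by Lemma 2.4. The union of their supports is the *track* of the chains. On its track, a chain carries any integral amount from its first node to its last, and does so in exactly one way.

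**2.5. Lemma.** *Let a path-like cell be realized by a network. Suppose all cells except one, $C$, are connected and path-like, with at most three nodes. Let $k$ be the largest number of disjoint chains from the nodes of $C$ to $T$ through the other cells.*

1. *If $C$ has exactly $k$ nodes, then $C$ is path-like.*
2. *If $k\le3$, then the realized cell has a decomposition.*

*Proof.* (1) Restrict to $C$ and the track, and project onto $C$. The result is $C$ with its nodes renamed, so Proposition 2.1 applies.

(2) By Menger's theorem, some set $Y$ of $k$ nodes meets all the chains in question. Let $W$ be the set of nodes that can be reached from the nodes of $C$ without meeting $Y$. Merge $C$ with all cells having a node in $W$. The nodes of the merged cell lie in $Y$. The final segments of the $k$ disjoint chains join $Y$ to $T$ through unmerged cells. Now apply (1). ∎

The roundabout with $k=3$ shows that "three nodes" cannot be replaced by "two". In a network of two-node cells, its three arcs would lie in three different cells, each generated by twice a unit vector. The vector $(1,1,1)$ would then be lost.

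## 3. Lattices of full rank

Our aim in this section and the next is the following theorem.

**3.1. Theorem.** *Every path-like cell has a decomposition.*

We begin with the case that contains the roundabouts.

**3.2. Proposition.** *A connected path-like cell whose lattice has full rank has at most three nodes.*

*Proof.* Rescale the coordinates so that $L$ meets each axis in $\mathbf Z$. The unit vectors are then the minimal vectors, up to sign. We call a coordinate an *edge* $pq$ if its unit vector has boundary $\pm(p-q)$.

Take a counterexample with the fewest coordinates, and let $a,b,c,d$ be four of its nodes. By Lemma 2.4 there is an edge for every pair of nodes. Choose edges $e_1=ab$, $e_2=bc$ and $e_3=cd$, and let $L'$ be the projection that forgets these three.

A vector supported on $e_1,e_2,e_3$ has integral boundary, and so has integral entries. Hence there are homomorphisms $\chi_i:L'\to\mathbf Q/\mathbf Z$ such that $L$ is given by the conditions $x_{e_i}\equiv\chi_i(x')\pmod 1$, where $x'\in L'$.

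Join $e_i$ to each component of $L'$ on which $\chi_i\ne0$. The lattice $L$ is connected if and only if this bipartite graph is connected.

Suppose first that no component is joined to both $e_1$ and $e_3$. By symmetry we may assume that the component containing an edge $ad$ is not joined to $e_3$. Delete $e_3$ and all components joined to it. What remains is a connected restriction of $L$ which still has the nodes $a,b,c,d$. This contradicts our choice.

So some component is joined to both. By Lemma 2.3 it contains an indecomposable $g'$ with $\chi_1(g')\ne0$ and $\chi_3(g')\neq0$. Every lift of $g'$ with $|x_{e_i}|<1$ for $i=1,2,3$ is indecomposable. The restriction of $L$ to the support of such a lift is connected and has the nodes $a,b,c,d$. The support is therefore all of $E$, and so $\chi_2(g')\ne0$ as well.

Each $x_{e_i}$ thus has two permissible values, differing by one. Two of the eight resulting lifts have boundaries that differ by

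$$(a-b)-(b-c)+(c-d).$$

This vector has norm 6, while each boundary has norm at most 2, a contradiction. ∎

## 4. The decomposition

We prove Theorem 3.1 by induction on the number of coordinates. Let $L$ be path-like, and let $T$ be its set of nodes. We may assume $|T|\ge4$. If $L$ has full rank, its components form a decomposition by Proposition 3.2.

Otherwise there is a coordinate $e$ whose axis contains no nonzero vector of $L$. Let $L'$ be the path-like cell obtained by forgetting $e$. Then $x_e=\varphi(x')$ for a homomorphism $\varphi:L'\to\mathbf Z$. **For the rest of the section we suppose that $L$ has no decomposition.**

The plan is to decompose $L'$ and to show that $\varphi$ is concentrated at one node. We will then split that node in two.

Choose a decomposition of $L'$ with as many cells as possible. Its cells are connected, and none has a decomposition into two or more cells. The lattice $L'$ is the kernel of a map from the direct sum of these cells to a free abelian group, so it is a direct summand. Hence $\varphi$ extends to the direct sum. We call $\varphi(x)$ the *label* of $x$. For a nonterminal $u$, adding a multiple of $\partial_u$ to $\varphi$ does not change $\varphi$ on $L'$. We call this *shifting*.

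**4.1. Lemma.** *Let $K$ be a cell of this decomposition, with nodes $p,q,z$. Then $\ker\partial_z$ is generated by its own indecomposable vectors of boundary $p-q$.*

*Proof.* By Lemma 2.3 it suffices to exclude a nonzero component $\Lambda_2$ of $\ker\partial_z$ on which $\partial=0$. Suppose there is one, and write $\ker\partial_z=\Lambda_1\oplus\Lambda_2$. Choose $h=(h_1,h_2)\in K$ with $\partial_zh=1$. The projections of $K$ onto the two sets of coordinates are $K_i=\Lambda_i+\mathbf Zh_i$.

If $h_i$ had finite order modulo $\Lambda_i$, then some vector with $\partial_z\ne0$ would be supported on the other set of coordinates. So would some path with $\partial_z=1$, and $K$ would be disconnected. The coefficient of $h_i$ is therefore a homomorphism $\sigma_i:K_i\to\mathbf Z$, and

$$K=\{(x_1,x_2):\sigma_1(x_1)=\sigma_2(x_2)\}.$$

Introduce a new node $z'$. Give $K_1$ the boundary of $K$ with $z$ renamed $z'$, and give $K_2$ the boundary $\sigma_2\cdot(z-z')$. Indecomposable vectors of $K_i$ lift to indecomposable vectors of $K$, so both cells are path-like. They decompose $K$, a contradiction. ∎

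We use the following theorem of Chudnovsky, Geelen, Gerards, Goddyn, Lohman and Seymour [3]. Let the oriented edges of a graph carry integer labels, which change sign on reversal. A *$T$-chain* joins two distinct vertices of $T$ and has no other vertex in $T$. It is *nonzero* if its labels have nonzero sum. Shifting at $u\notin T$ adds a constant to the labels of all edges directed away from $u$.

**4.2. Theorem** [3]. *The largest number of disjoint nonzero $T$-chains equals the minimum of*

$$|X|+\sum_H\left\lfloor\tfrac12|A\cap H|\right\rfloor .$$

*The minimum is over all shifts and all disjoint vertex sets $X,A$ with $T\subseteq X\cup A$. The sum is over the components $H$ that remain after deleting $X$ and the edges of label zero having both ends in $A$.*

Our graph has one edge from $p$ to $q$, with label $\varphi(g)$, for each $p$–$q$ path $g$ in each cell.

**4.3. Lemma.** *This graph does not have two disjoint nonzero $T$-chains.*

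*Proof.* Suppose it does. The two chains use different cells. If a chain uses a cell twice, it does so in consecutive steps $p,z,q$. By Lemma 4.1 we can replace the sum of these two steps by an indecomposable vector of $\ker\partial_z$ with boundary $p-q$, and keep the total label nonzero. Indeed, either two such vectors have different labels, or all vectors with boundary $p-q$ have the same label.

Summing along the chains gives vectors $g,h\in L'$. Conservation at the inner nodes shows that the only pieces of $g+h$ are $0$, $g$, $h$ and $g+h$. Orient the chains so that $\varphi(g)>0>\varphi(h)$. Then the lift of $g+h$ to $L$ is indecomposable, and its boundary has norm 4. ∎

Write $G$ for the adjacency graph on the nodes other than $v$, where $v$ is the node supplied by the next lemma.

**4.4. Lemma.** *After shifting, merging cells and splitting them into components, we obtain a decomposition of $L'$ and a node $v$ with these properties.*

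1. *Every path with neither end at $v$ has label zero.*
2. *No three-node cell has a decomposition into two or more cells.*
3. *Any two nodes of $G$ are joined to $T-v$ by disjoint chains in $G$.*

*Proof.* Take a shift and sets $X,A$ for which the expression in Theorem 4.2 is at most one. Call an edge *retained* if it is not deleted there.

If a cell has a retained edge, then all its nodes outside $X$ lie in one component $H$. This needs proof only when there are three such nodes. If one of them is outside $A$, all edges from it to the other two are retained. If all three are in $A$, then $\varphi\ne0$ on the cell. By Lemma 2.3, each of the three nodes is then an end of a path with nonzero label.

For each $H$, merge the cells that have a retained edge in $H$ or a node in $H-A$. The nodes of the merged cell lie in $(A\cap H)\cup X$.

Suppose $X=\emptyset$. The unmerged cells that are not closed have $\varphi=0$, by Lemma 2.3. At most one merged cell is not closed, and it has at most three nodes. Combine it with all closed cells and the coordinate $e$. This gives a network realizing $L$, and Lemma 2.5(2) gives a decomposition, contrary to our supposition.

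Hence $X=\{v\}$. Every merged cell has its nodes in a set $\{v,w\}$, so (1) and (2) hold. Suppose that deleting at most one node $w$ of $G$ separates some other nodes from $T-v$. Merge all cells containing those other nodes. The merged cell again has its nodes in $\{v,w\}$, and the number of nodes has decreased. When this is no longer possible, (3) follows from Menger's theorem. ∎

A cell containing $v$ will be called a *spoke*. It is *single* or *double* according as it has one or two other nodes, its *outer* nodes. Put $s=-\partial_v$. An *arm at $w$* is a $w$–$v$ path. A spoke is *plain of label $\gamma$* if $\varphi=\gamma s$ on it, and is *mixed* otherwise. By Lemmas 2.3 and 4.4(1):

- $\varphi$ vanishes on every cell that is neither a spoke nor closed;
- a mixed spoke has arms with at least two labels at each outer node.

**4.5. Definition.** Let $\mathcal S$ be a set of spokes and closed cells, and let $\Gamma$ be a set of at most two integers. The *hub* $H(\mathcal S,\Gamma)$ consists of the vectors $(x,x_e)$, with $x$ in the direct sum of $\mathcal S$, for which there are integers $y_\gamma$ ($\gamma\in\Gamma$) with

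$$\sum_\gamma y_\gamma=s(x),\qquad x_e=\varphi(x)-\sum_\gamma\gamma\, y_\gamma .$$

These equations determine the $y_\gamma$. The boundary is that of $x$, with the term $-s(x)v$ replaced by $-\sum y_\gamma v_\gamma$, where the $v_\gamma$ are new nodes.

Hubs allow us to *split* $v$. Suppose that $\mathcal S$ contains all closed cells. Suppose also that on every spoke outside $\mathcal S$ there are integer-valued homomorphisms $s_\gamma$ with

$$\sum_\gamma s_\gamma=s,\qquad \sum_\gamma\gamma s_\gamma=\varphi .$$

In those spokes replace $-sv$ by $-\sum s_\gamma v_\gamma$, and replace $\mathcal S$ by its hub. If $v\in T$, we require $0\in\Gamma$ and take $v_0=v$. Conservation at the $v_\gamma$ gives $x_e=\varphi(x')$, so the new network realizes $L$.

The *sources* are the pairs $(S,w)$, where $S$ is a mixed spoke and $w$ is an outer node of $S$, together with the integers that are labels of plain spokes. If $v\in T$, then $0$ is a source in any case. A set of sources is *independent* if there are disjoint chains in $G$ to $T-v$, one for each source:

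- the chain for $(S,w)$ starts at $w$;
- the chain for an integer $\gamma$ starts at an outer node of some plain spoke of label $\gamma$;
- if $v\in T$, the source $0$ needs no chain, and we give it an empty arm of label $0$.

The independent sets form a matroid, namely a gammoid. By Lemma 4.4(3) it has no loops, and two sources $(S,w)$, $(S',w')$ with $w\ne w'$ are independent. When a chain passes through the other outer node of its own spoke, we start it at that node instead. By Lemma 2.4, every source has an arm that is a minimal vector or is empty. We call such arms *minimal*.

**4.6. Lemma.** *Consider an independent set consisting of all sources of a set $\mathcal S$ of mixed spokes, together with further sources, no two from the same spoke. At each further source choose a minimal arm. If the labels of these arms are distinct and form the set $\Gamma$, then $|\Gamma|\le2$ and $H(\mathcal S,\Gamma)$ is path-like.*

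*Proof.* Suppose there are three arms with distinct labels. Restrict $L$ to these arms and their tracks, sealing $v$ if it is a terminal. The amounts $y_\gamma$ carried by the arms satisfy $\sum y_\gamma=\sum\gamma y_\gamma=0$. This lattice has rank one, and its generator meets three terminals, which is impossible.

For the second statement, restrict $L$ to $e$, $\mathcal S$, the arms and the tracks. Seal the unused terminals, and project onto $\mathcal S$ and $e$. The result is the hub with its nodes renamed. ∎

**4.7. Lemma.** *The matroid of sources has rank at least four.*

*Proof.* Otherwise Menger's theorem gives a minimum cut $Y$, of size at most three, consisting of nodes of $G$ and integer sources. Let $\Gamma$ be the set of integer sources in $Y$. It is independent, so $|\Gamma|\le2$ by Lemma 4.6. It contains $0$ if $v\in T$.

Split $v$, putting into the hub all closed cells and all spokes except the plain ones with label in $\Gamma$. The set $Y$, with $v_\gamma$ in place of $\gamma$, separates the nodes of the hub from $T$. Lemma 2.5(2) now gives a decomposition. ∎

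**4.8. Lemma.** *Let $S$ be a mixed spoke, and suppose that $S$ is double or that all mixed spokes are single. Let $a,b$ be two further sources, not from the same spoke, which together with the sources of $S$ are independent. Then $H(S,\Gamma)$ is path-like for some two-element set $\Gamma$. If all mixed spokes are single, $\Gamma$ may be taken to consist of the labels of a minimal arm at $a$ and a minimal arm at $b$.*

*Proof.* Choose minimal arms at $a$ and $b$. If their labels differ, use Lemma 4.6. Otherwise let $\gamma$ be the common label, and put $\psi=\varphi-\gamma s$. One of the two sources, say $a$, belongs to a mixed spoke $S_a$. Choose an arm $P$ at $a$ with $\psi(P)\ne0$.

Restrict $L$ to $e$, $S$, the support of $P$, the arm at $b$ and the tracks. Seal the unused terminals, and project away the arm at $b$ and the tracks. We obtain a path-like cell with lattice

$$\{(x,x',\psi(x)+\psi(x')):x\in S,\ x'\in S'\}.$$

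Here $S'$ consists of the vectors of $S_a$ supported within $P$. If $S_a$ has a second outer node lying on none of the chains, that node is sealed in $S'$. If it lies on a chain, it is identified with the terminal of that chain.

The lattice $S'$ is connected, since $P$ is indecomposable and has full support in it. Also $S$ is connected, and $\psi$ is nonzero on both. So the displayed cell is connected.

Choose an outer node $p$ of $S$ whose chain does not contain the second outer node of $S_a$. This is possible by our hypothesis on $S$. By Lemma 2.4, a minimal vector joins the terminals reached from $p$ and from $a$. Both its parts $x$ and $x'$ are nonzero.

By minimality, $\psi$ is injective on the vectors of $S'$ supported within $x'$. These vectors are therefore the integer multiples of $x'$, and $\psi(x')\neq0$. The vector $x'$ carries one unit between $a$ and $v$. This is clear if $S_a$ is single or its second node was sealed. In the remaining case $x'$ is a path of $S_a$ with $\psi(x')\ne0$, so Lemma 4.4(1) applies.

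Now restrict further to the support of $x'$, and project it away. The result is $H(S,\{\gamma,\gamma'\})$ for some $\gamma'\ne\gamma$. If $S_a$ is single, $\pm x'$ is a minimal arm of label $\gamma'$. ∎

**4.9. Lemma.** *There is a mixed double spoke.*

*Proof.* Suppose that all mixed spokes are single, and consider four independent sources. Among any three of them, two have minimal arms with different labels. If all three are integers this is clear, and otherwise it follows from Lemma 4.8. By Lemma 4.6, no three have minimal arms with three different labels.

By König's theorem, the bipartite graph joining these sources to the labels of their minimal arms has a vertex cover of size two. This cover contains no source, since the other three sources would then have no matching of size two. So exactly two labels $\gamma_0<\gamma_1$ occur. Any other source is independent with three of the four, and those three exhibit both labels. Hence all minimal arms have their labels in $\Gamma=\{\gamma_0,\gamma_1\}$. In particular, every integer source lies in $\Gamma$.

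Put $\delta=\gamma_1-\gamma_0$ and $\psi=\varphi-\gamma_0s$. Call a spoke *whole* if $\psi$ takes values in $\delta\mathbf Z$ on it. On a whole spoke put

$$s_{\gamma_1}=\psi/\delta,\qquad s_{\gamma_0}=s-\psi/\delta .$$

With this boundary the spoke is still path-like. For a plain spoke this is trivial. For a mixed spoke $S$, it is the restriction of $H(S,\Gamma)$ to $x_e=0$, and Lemma 4.8 applies.

We claim that all spokes that are not whole have the same outer node. Otherwise take two of them, $S$ and $S'$, with different outer nodes, and extend their sources to an independent set of four. By Lemmas 4.8 and 4.6, the hub

$$H(\{S,S'\},\Gamma)=\{(x,x',x_e): x_e\equiv\psi(x)+\psi(x')\pmod\delta\}$$

is path-like. Since arms generate a single spoke, there are arms $P,P'$ at which $\psi$ has residues $\alpha,\beta$ with $0<\alpha,\beta<\delta$. No integer congruent to $\alpha$ or to $\beta$ lies between $0$ and $\alpha+\beta-\delta$, and no nonzero multiple of $\delta$ does. Thus $(P,P',\alpha+\beta-\delta)$ is indecomposable. Its boundary is positive at two nodes, a contradiction.

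Now split $v$, putting into the hub the closed cells and the spokes that are not whole. The hub has at most three nodes, as do all the other cells. Lemma 2.5(2) gives a decomposition, contrary to our supposition. ∎

**4.10. Lemma.** *$T$ consists of four nodes $p,q,p',q'$. Apart from closed cells, the network for $L'$ consists of one spoke with outer nodes $p,q$ and one with outer nodes $p',q'$. No minimal vector of $L$ with boundary $p-q$ or $p'-q'$ has $e$ in its support.*

*Proof.* Let $S$ be a mixed double spoke with outer nodes $p,q$. We first show:

$$H(S,\Gamma)\text{ is not path-like for any two-element set }\Gamma. \tag{$*$}$$

Suppose that it is. By Lemma 4.7 there is a spoke other than $S$, so this hub has fewer coordinates than $L$. By induction it has a decomposition. Identify its two nodes $v_\gamma$ and project away $e$. This gives a decomposition of $S$. By Lemma 4.4(2), all coordinates of $S$ therefore lie in one cell.

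The hub has four nodes, so $e$ forms a cell by itself, and the other cell misses one of the $v_\gamma$. Every $x\in S$ is then realized with $x_e=0$ and with $y_\gamma=0$ at that node. Hence $S$ is plain. This contradiction proves $(*)$.

Extend the two sources of $S$ to an independent set of four. By $(*)$ and Lemma 4.8, the two new sources must belong to one mixed double spoke $S'$. Call its outer nodes $p',q'$.

Suppose some further source were independent of the two sources of $S$. We could then extend these three by a source of $S'$, contradicting Lemma 4.8 and $(*)$. So every further source is spanned by the sources of $S$, and by symmetry also by those of $S'$. It would be a loop. Thus there are no further sources, $v\notin T$, and $S,S'$ are the only spokes.

Split $v$ with $\Gamma=\emptyset$, putting both spokes and all closed cells into the hub. By Lemma 2.5(1) the hub is path-like. If the network had another cell, induction would decompose the hub, and with it $L$. So there is no other cell, and $T=\{p,q,p',q'\}$.

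Finally, suppose a minimal vector of $L$ with boundary $p'-q'$ uses $e$. By minimality it is the lift of a minimal vector $R$ of $S'\cap\ker\partial_v$, and $\varphi(R)\ne0$. By Lemma 4.4(1), $R$ is not minimal in $S'$. The restriction of $S'$ to the support of $R$ therefore has rank two, and $\partial$ is injective on it. Its minimal vectors are an arm at $p'$ and an arm at $q'$. These generate the restriction, and their labels differ by $\varphi(R)$.

Restrict $L$ to $S$, $e$ and the support of $R$, and project onto $S$ and $e$. The result is a path-like hub that contradicts $(*)$. The case of $p-q$ is symmetric. ∎

*Proof of Theorem 3.1.* Lemma 4.10 holds for every coordinate $e$ whose axis meets $L$ only in $0$. We obtain a contradiction by applying it to two such coordinates.

In the notation of that lemma, take minimal arms $P,Q$ of $S$ at $p,q$. Within the support of the lift of $P-Q$ there is a minimal vector $g$ of $L$ with boundary $p-q$. By Lemma 4.10 it does not use $e$, so it lies in $S$. It has at least two nonzero coordinates, for otherwise it would be a multiple of $P$ or of $Q$.

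Let $g'$ be a minimal $p'$–$q'$ path of $S'$. Its label is zero, so it lies in $L$. The vectors of $L$ supported on the union of the supports of $g$ and $g'$ form the lattice $\mathbf Zg\oplus\mathbf Zg'$.

Choose $e^*$ in the support of $g$. Its axis meets $L$ only in $0$, so Lemma 4.10 applies to $e^*$, with a node $v^*$ and two spokes. Since $g$ uses $e^*$, the nodes $p$ and $q$ lie in different spokes. We may assume that $p$ and $p'$ lie in the same one.

The parts of $g$ and $g'$ in that spoke have boundaries $p-v^*$ and $p'-v^*$. Their difference lifts to a vector of $L$ with boundary $p-p'$, supported on the union of the supports of $g$ and $g'$. There is no such vector in $\mathbf Zg\oplus\mathbf Zg'$. This contradiction completes the induction. ∎

## 5. Ordinary networks

An *ordinary network* is a directed graph with integral lower and upper bounds and linear costs on its arcs. Three-node cells need not be ordinary networks, as the roundabout shows. Their value functions, however, are those of ordinary networks. The next lemma is a form of the realization of hives by planar networks, due to Alekseev, Podkopaeva and Szenes [1]. We prove the version we need.

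**5.1. Lemma.** *Let $F$ be an M-convex function on the zero-sum vectors of $\mathbf Z^3$, finite on a nonempty bounded set. Up to a constant, $F$ is the value function of an ordinary network whose size is polynomial in the diameter of that set.*

*Proof.* We use two standard facts [13]. The domain of $F$ is the set of integral points of a base polyhedron, so in three variables it is given by bounds on the individual coordinates. Also, for $M\ge\max F-\min F$ (taken over the domain), the convolution

$$y\mapsto\min_{y'}\big(F(y')+M\|y-y'\|\big)$$

is a finite M-convex extension of $F$. Bounds and translations can be imposed by arcs at the terminals. It is therefore enough to realize $f(i,j)=F(i,j,-i-j)$ for $0\le i,j\le n$, where $F$ is finite everywhere.

Put

$$a(r,t)=f(r,t)-f(r-1,t),\qquad b(r,t)=f(r,t)-f(r,t-1),$$

$$\kappa_{rt}=a(r,t)-a(r,t-1)=b(r,t)-b(r-1,t).$$

M-convexity gives

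$$\kappa_{rt}\ge0,\qquad a(r+1,t-1)\ge a(r,t),\qquad b(r-1,t+1)\ge b(r,t). \tag{1}$$

In particular, $a$ and $b$ are nondecreasing in both variables.

Take a grid with vertices $(r,t)$ for $1\le r,t\le n$, and three terminals $A,B,C$. All arcs have capacity one.

- Row $r$ runs from $A$ through $(r,1),\dots,(r,n)$ to $C$. Its first arc costs $a(r,0)$.
- Column $t$ runs from $B$ through $(1,t),\dots,(n,t)$ to $C$. Its first arc costs $b(0,t)$.
- The first unit through $(r,t)$ is free, and the second costs $\kappa_{rt}$. This is arranged by splitting the vertex.

All other costs are zero. The flow on the first $i$ rows and the first $j$ columns costs $f(i,j)-f(0,0)$. We show by induction that it is optimal. By symmetry, it suffices to prove that every augmenting chain from $A$ to $C$ costs at least $a(i+1,j)$.

Such a chain starts in the region $r>i$, $t\le j$. There it moves forward along rows and backward along columns. Crossing a column directly costs $\kappa_{rt}$, while crossing it with a step back to an earlier row costs nothing. By (1), whenever the chain leaves $(r,t)$ along a row, its cost so far is at least $a(r,t)$. If it passes column $j$, it meets no more negative costs, and we are done.

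Otherwise it backs along some column $t\le j$ into the first $i$ rows, having paid at least $a(i+1,t-1)$. From there it can only move backward, and it must go to $B$. Induction along this part, using (1), shows that it recovers at most $b(i,t)$. From $B$ to $C$ it pays at least $b(i,j+1)$, by the preceding paragraph with rows and columns exchanged. Finally, (1) gives

$$b(i,j+1)-b(i,t)\ \ge\ \sum_{t'=t}^{j}\kappa_{i+1,t'}\ =\ a(i+1,j)-a(i+1,t-1).$$

The total cost is therefore at least $a(i+1,j)$. ∎

*Proof of Theorem A.* Theorem 3.1 is (1) ⇒ (3).

For (3) ⇒ (4), the value function of each cell is M-convex by Proposition 2.2. Replace each cell by the network of Lemma 5.1. (If a cell is infeasible, use an infeasible network.)

For (4) ⇒ (2), an ordinary network is path-like, so Proposition 2.2 applies.

For (2) ⇒ (1), let $g$ be indecomposable, and bound each coordinate between $0$ and $g_j$. The value function is then finite only at $0$ and $\partial g$. If it is M-convex, $\partial g$ is zero or has the form $p-q$. ∎

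**5.2. Corollary.** *Suppose the feasible boundaries of a path-like cell, under some finite bounds, are a translate of the incidence vectors of the bases of a matroid. Then that matroid is a gammoid.*

*Proof.* Take the network from Theorem A(4) and one feasible flow in it. The other bases correspond to systems of arc-disjoint chains between terminals in the residual graph. ∎

For example, the cycle matroid of $K_4$ never arises in this way.

## 6. Linked programs

An *unlinked program* on a cell minimizes a linear function over $x\in L$, subject to bounds on $x$ and on $\partial x$. A *linked program* is

$$\min\{cx+c'w:\ x\in L,\ w\text{ integral},\ B\,\partial x+B'w=d,\ l\le(x,w)\le u\}.$$

The data are integral, the columns of $B$ have norm at most one, and the columns of $B'$ have norm at most two. Lattices are given by bases. The cell may be a direct sum of many blocks, and each block may have any number of terminals.

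*Proof of Theorem B(1).* Apply the merging in Lemma 2.5 until the nodes of every cell are joined to $T$ by disjoint chains through other cells. Each merge removes a node, so this takes polynomial time. A program on one cell, with prescribed boundary, is now an unlinked program on $L$: leave the track free and set all remaining coordinates to zero.

Write the linked program in terms of the cells. Let it have $n$ variables and $m$ equations, counting the conservation equations. Each indecomposable vector of a cell contributes to these equations a column of norm at most two.

Let $g$ be an indecomposable solution of the homogeneous system. Break it into indecomposable pieces of the cells and unit vectors in $w$. The corresponding columns sum to zero, and no proper nonempty subfamily does. Indecomposable kernel vectors of an $m$-row matrix with column norms at most two have norm at most $2m+1$ [2]; see also [12, Theorem 13]. Hence the boundary of $g$ in each cell has entries of size at most $2m+1$.

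Given a feasible point $z$ and a power of two $\lambda$, we can find a cheapest homogeneous solution $h$ that obeys this bound and has $z+\lambda h$ feasible. To do so, tabulate the value function of each cell with $O(m^2)$ oracle calls, and replace the cell by the network of Lemma 5.1. The resulting integer program has polynomial size and column norms at most two. It is solved in polynomial time by generalized matching [5].

The remaining argument is the usual one for test sets [9]. Try all powers of two up to $\|u-l\|$, and take the best step. If $z^*$ is optimal, then $z^*-z$ is a sum of at most $2n-1$ pieces $\alpha_ig_i$, with each $g_i$ indecomposable and each $\alpha_i$ a positive integer [4]. Round the coefficient of the best piece down to a power of two. This shows that our step closes at least a fraction $1/(4n)$ of the gap to the optimum. Polynomially many steps therefore suffice.

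To obtain a first feasible point, use the oracle to satisfy the bounds in every cell. Then add slack variables to the equations and minimize their sum by the same method. ∎

*Proof of Theorem B(2).* Let $g$ be indecomposable, with a boundary that is neither zero nor of the form $p-q$. Then $\|\partial g\|\ge4$. In a copy of the cell, bound each coordinate between $0$ and $g_j$, so that $x\in\{0,g\}$.

For each node $t$, introduce $|\partial_tg|$ variables with values in $\{0,1\}$, and require their sum to equal $\operatorname{sign}(\partial_tg)\,\partial_tx$. All these variables are then forced to be equal, and either value is possible. Each may still occur in one more equation.

Given an instance of exact cover by 3-sets, take one such copy for each set, and assign three of its variables to the three elements of the set. For each element, require its variables to sum to one. This linked program is feasible if and only if an exact cover exists. Membership in NP is clear. ∎

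Thus the programs that link three-terminal roundabouts are solvable in polynomial time, while those that link four-terminal roundabouts are NP-complete.

## 7. Conclusions and comments

The path structure of flows is the source of the results on substitutes due to Gale and Politof [6] and to Granot and Veinott [7]. It is also the source of the M-convexity of network value functions [13]. Individual functions with the substitutes property can be more general than those that networks supply; see Ostrovsky and Paes Leme [14]. Theorem A shows that this extra generality disappears when the property is required of one lattice for all bounds and costs.

Seymour [15] proved that, in a sufficiently connected binary matroid, three elements that lie in no common circuit either form a cocircuit or are edges at one vertex of a graph. For totally unimodular programs, a decomposition like ours is to be expected from his theorem. In general the matroid of a path-like cell need not be binary. Moreover, the matroid does not decide the question. The four-terminal roundabout has the same rational solutions, up to scaling, as an ordinary cycle, yet it is not path-like. Lemmas 2.3 and 2.4 take the place of matroid connectivity in our proof, and the theorem of [3] supplies the graph theory.

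The boundary between norm two and larger norm for single columns is classical; Lassota and Ligthart [12] discuss it and study programs close to it. Kazda, Kolmogorov and Rolínek [11] solve networks of even delta-matroid constraints that are given by explicit lists, and valued systems of this kind are studied in [16]. Such lists can grow exponentially with the number of terminals of a block. Theorem B places no bound on that number, and after the decomposition it needs only ordinary matching.

Our results have three limitations.

1. The induction in Section 4 branches, so it does not give a polynomial algorithm for finding a decomposition.
2. Cells with at most three nodes may still contain arbitrarily hard programs. This is why Theorem B(1) needs an oracle.
3. We have assumed that the terminal flows sum to zero. Vectors that meet a single terminal in one unit can be accommodated by adding a balancing terminal, but vectors with boundary $p+q$ cannot.

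Whether every lattice whose indecomposable vectors have boundary of norm at most two is a bidirected network of cells with boundedly many nodes remains open.
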